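\documentclass[a4paper,10pt]{article}

\title{The trade-off between code size and transmission delay in channels realized by oblivious mobile robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\lag}{\mathrm{lag}}
\newcommand{\rev}[1]{\overline{#1}}

\begin{document}
\maketitle

\begin{abstract}
Yamauchi and Yamashita introduced a channel in which a connected swarm of $k$ oblivious robots carries a symbol, stored in its shape, across an 8-grid with $m>k$ columns and $n\geq 2$ rows. They left open whether the optimal code size and the optimal transmission delay can be attained together. For $m\geq 3k$ and large $k$, we show that they cannot, and we determine the trade-off. The minimum delay is $k(m-k)$. For every number $\Delta$ of additional steps, we find the maximum code size within a factor $O(k)$ when $n$ is fixed, and within a factor $e^{o(k)}$ uniformly in $n$. We derive the optimal rate for $\Delta=\delta k^2$ as a function of $\delta$. On two rows this function is expressed by the dilogarithm, and it reaches its maximum exactly at $\delta=(2-\sqrt2)/4$. Also on two rows, the largest code with the minimum delay has exactly $2^{k-2}$ codewords, and sending $k+t$ bits costs $(1.117\ldots+o(1))t^2$ additional steps when $\log k\ll t\ll k$.
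\end{abstract}

\section{Introduction}

A swarm of robots without memory can remember something only through its shape. The shape also determines how far the robots have to walk. A swarm that is stretched toward its destination has a head start, but there are few stretched shapes. A swarm that may take any shape remembers more, but most of its robots start farther back. This paper determines how much delay a given amount of memory costs.

We work in the information transmission scheme of Yamauchi and Yamashita~\cite{YY19}. The channel is the 8-grid $G_8(m,n)$, with the sender at $u_S=(0,0)$ and the receiver at $u_R=(m-1,0)$. To send a symbol, the sender arranges $k$ anonymous oblivious robots in a connected configuration that contains $u_S$. A deterministic algorithm moves one robot per step and keeps the swarm connected. The receiver decodes the first configuration that contains $u_R$. The number of symbols that can be distinguished is the \emph{code size}, and the largest number of steps taken is the \emph{transmission delay}.

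Two algorithms on $G_8(m,2)$ are given in~\cite{YY19}. Algorithm $ALG_1$ has code size $2^{k-14}$ and delay about $10k(m-k)$, and $ALG_2$ has code size $2^{\lfloor k/2\rfloor}$ and delay $k(m-k)$. The same paper bounds the code size by $(1+\sqrt2)^k$ on two rows and by $2^{6(k-1)}$ in general, and it bounds the delay from below by $k(m-2k+1)$. Its first open problem asks for an algorithm that is optimal in both measures.

We will see that the minimum delay is exactly $k(m-k)$. We therefore define $\mu_{m,n}(k,\Delta)$ to be the maximum size of a code whose delay is at most $k(m-k)+\Delta$, and study it as a function of $\Delta$. It is governed by a simple statistic. The \emph{lag} of an initial configuration is the amount by which the sum of its $x$-coordinates falls short of $\binom k2$, the sum for a straight line. Let $I_n(k,a)$ be the number of initial configurations with lag at most $a$.

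\medskip
\noindent{\bf Our contributions.~}
\begin{enumerate}
\item
For each $n\geq2$ there is a constant $c_n>0$ such that, for all $k\geq 2n^2+5n$, $m\geq3k$ and $\Delta\geq0$,
\[
\frac{c_n}{k}\,I_n(k,\Delta/2)\ \leq\ \mu_{m,n}(k,\Delta)\ \leq\ 2I_n(k,\Delta/2)
\]
(Theorems~\ref{T:upper} and~\ref{T:lower}). There is no error term in the delay. If $n$ is allowed to grow with $k$, the upper bound is still tight within a factor $e^{o(k)}$ (Corollary~\ref{C:wide}).
\item
For every $\delta\geq 0$ and $m\geq3k$, we determine the limit $R_n(\delta)$ of $k^{-1}\ln\mu_{m,n}(k,\delta k^2)$ (Theorem~\ref{T:rate}).
\item
We answer the open problem, with optimal delay understood exactly, in the negative. There is an absolute constant $\eta>0$ such that, for large $k$, all $n\geq2$ and all $m\geq3k$, any code with delay at most $k(m-k)+\eta k^2$ is smaller than a largest code by a factor of at least $e^{\eta k}$ (Corollary~\ref{C:gap}).
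\item
On two rows the results are explicit. For $m>k\geq4$, we have $\mu_{m,2}(k,0)=2^{k-2}$, and an algorithm with three rules attains this size (Theorem~\ref{T:zero}). For $m\geq3k$, the full rate $\ln(1+\sqrt2)$ is attainable if and only if $\delta\geq(2-\sqrt2)/4$ (Corollary~\ref{C:two}), and the optimal delay for $k+t$ bits is $k(m-k)+(1.117\ldots+o(1))t^2$ when $\log k\ll t\ll k$ (Theorem~\ref{T:sqrt}).
\end{enumerate}
The price of the full rate is thus $\Theta(k^2)$ steps. This is a constant fraction of the delay when $m=\Theta(k)$, and a second-order term when $m\gg k$. Except for Theorem~\ref{T:zero}, our codes are obtained from Menger's theorem, and we do not claim that their algorithms can be evaluated efficiently.

\medskip
\noindent{\bf Related works.~}
The closest work is~\cite{YY19}, and we know of no published improvement of its bounds. We take from it the view of a code as a family of disjoint paths, the use of Shannon's lemma, and the idea of sending a wave of full columns through the swarm. The use of a configuration as the memory of oblivious robots appears earlier, for example in~\cite{DFSY15,DFSV18}.

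For metamorphic robots, Chirikjian et al.~\cite{CPE96} bound the number of moves from below by the total displacement of the modules, as we do, and Dumitrescu et al.~\cite{DSY04} study the fastest formations for locomotion. See~\cite{N26} for recent work on short reconfiguration sequences. Reshaping an ensemble by moving holes through it was proposed in~\cite{DGLCP06}. These works plan a single motion, whereas a code needs exponentially many motions that never share a configuration.

Our proofs use three standard techniques: concatenation of lattice animals~\cite{K67}, congestion bounds for weighted families of paths~\cite{S92}, and exponential tilting~\cite{DZ98}. On two rows the lag is the size of a partition whose parts differ by at least two, as in the Rogers--Ramanujan identities~\cite{A76}. The appearance of the dilogarithm in the asymptotics of such partitions is classical (e.g.,~\cite{RS81}).

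\medskip
\noindent{\bf Organization of the paper.~}
Section~\ref{sec:pre} fixes the model and represents configurations by words. Section~\ref{sec:grids} proves the bounds of $\mu_{m,n}(k,\Delta)$, and Section~\ref{sec:rate} derives the rate $R_n$. Section~\ref{sec:two} treats two rows. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}
\label{sec:pre}

\subsection{Swarms and codes}

The vertices of $G_8(m,n)$ are the pairs $(x,y)$ of integers with $0\leq x<m$ and $0\leq y<n$. Two distinct vertices are adjacent if they differ by at most one in each coordinate. We always assume $n\geq2$ and $m>k$. A \emph{configuration} is a set of $k$ vertices that induces a connected subgraph. It is \emph{initial} if it contains $u_S$, and \emph{terminal} if it contains $u_R$. A \emph{move} takes one robot to an empty adjacent vertex, and its result must again be connected. The move is \emph{forward} if it increases the $x$-coordinate of the robot. The configurations and the moves form the \emph{transition diagram}.

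As in~\cite{YY19}, the robots know the graph and see the current configuration, so an \emph{algorithm} is any map that assigns at most one move to each configuration. A \emph{code} of size $\alpha$ consists of an algorithm and $\alpha$ initial configurations whose executions reach terminal configurations, such that the first terminal configurations reached are pairwise distinct. The \emph{delay} of a codeword is the number of steps until its first terminal configuration, and the delay of the code is the maximum over its codewords.

\begin{observation}[cf.~\cite{YY19}]
\label{O:paths}
There is a code of size $\alpha$ and delay at most $d$ if and only if the transition diagram contains $\alpha$ vertex-disjoint paths of length at most $d$ from initial to terminal configurations.
\end{observation}

Indeed, two executions that meet continue identically, so the executions of a code are disjoint. Conversely, an algorithm can follow disjoint paths up to their first terminal configurations. In particular, $\mu_{m,n}(k,\Delta)$ is nondecreasing in $n$.

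We use Menger's theorem in the following form. For two vertex sets $\mathcal S$ and $\mathcal T$ of a finite directed graph, the maximum number of vertex-disjoint paths from $\mathcal S$ to $\mathcal T$ equals the minimum size of a vertex set that meets every such path.

\subsection{Configurations as words}

A \emph{letter} is a nonempty subset of $\{0,\ldots,n-1\}$, and it describes the occupied rows of one column. The letter $F=\{0,\ldots,n-1\}$ is called a \emph{wall}. A \emph{word} $w$ describes consecutive columns, and it is \emph{connected} if the vertex set that it describes is connected. A \emph{factor} of $w$ is a block of consecutive letters, and $\rev w$ is the reversal of $w$. We write $|w|$ for the number of \emph{robots} in $w$ and $\ell(w)$ for the number of letters. The number of \emph{holes} and the \emph{surplus} of $w$ are
\[
h(w)=n\ell(w)-|w|\leq(n-1)|w|\qquad\text{and}\qquad e(w)=|w|-\ell(w).
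\]
Let $0=x_1\leq x_2\leq\cdots\leq x_{|w|}$ be the columns of the robots. Then $x_i\leq i-1$, and we define $\lag(w)=\sum_i(i-1-x_i)$. We have $0\leq\lag(w)\leq|w|e(w)$ and
\begin{equation}
\label{E:concat}
\lag(uv)=\lag(u)+\lag(v)+e(u)|v|.
\end{equation}
The initial configurations are the connected words with $k$ robots whose first letter contains $0$. We call them \emph{initial words}. The terminal configurations are their reversals, placed at the right end of the grid.

A word is \emph{admissible} if it is a (possibly empty) factor of a connected word. We will often use two facts: a path cannot skip a column, and a vertex has at least two neighbors in each adjacent column.

\begin{lemma}
\label{L:words}
\begin{enumerate}
\item If $uv$ is connected, then so are $uF$, $Fv$ and $uFv$.
\item A word $y$ is admissible if and only if $FyF$ is connected.
\item If $u$ and $v$ are admissible, then so is $uFv$, and so is any word obtained from $u$ by adding robots to its last letter.
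\end{enumerate}
\end{lemma}

\begin{proof}
If $uv$ is connected, each vertex of $u$ is joined within $u$ to the last column of $u$. Hence $uF$ is connected. So is $Fv$ by symmetry, and these two words share a wall in $uFv$. Applying the first claim on both sides of a factor gives the second claim. The third claim follows from the second.
\end{proof}

Until the end of Section~\ref{sec:lower}, the constants in $O$, $\Omega$ and $\Theta$ depend only on $n$. Let $W_j$ be the number of admissible words with $j$ robots.

\begin{lemma}
\label{L:count}
There is a constant $\lambda=\lambda_n\geq2$ such that $W_j=\Theta(\lambda^j)$. Moreover,
\[
V_h:=\sum_{u\ \mathrm{admissible},\ h(u)=h}\lambda^{-|u|}=\Theta(1)
\]
uniformly over the integers $h\geq0$.
\end{lemma}

\begin{proof}
The words over the letters $\{0\}$ and $\{1\}$ give $W_j\geq2^j$. The injection $(u,v)\mapsto uFv$ gives $W_iW_j\leq W_{i+j+n}$, and hence $W_s\leq W_{i+n}$ for all $s\leq i$. Splitting a word at the letter that contains its $i$th robot then gives $W_{i+j}\leq n2^nW_{i+n}W_{j+n}$. Thus $(W_{j-n})_{j\geq n}$ is supermultiplicative and $(n2^nW_{j+2n})_{j\geq1}$ is submultiplicative. By Fekete's lemma, $\lambda=\lim W_j^{1/j}$ exists and $W_{j-n}\leq\lambda^j\leq n2^nW_{j+2n}$. This proves the first claim.

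Let $X$ be a letter with exactly one hole. Consider the words $uFXFv$ with $N$ robots, where $u$ and $v$ are admissible and $h(u)=h$. Such a word is admissible, and it determines $u$ and $v$ because its $(h+1)$st hole lies in $X$. Hence $\sum_uW_{N-|u|-3n+1}\leq W_N$, where $u$ is restricted to $|u|\leq N-3n+1$. Dividing by $\lambda^N$ and letting $N\to\infty$ gives $V_h=O(1)$.

The empty word gives $V_0\geq1$, so let $h\geq1$. Write an admissible word with $N$ robots and at least $h$ holes as $xXv$, where the letter $X$ contains the $h$th hole. By adding robots to $X$ we obtain an admissible word $u=xX'$ with exactly $h$ holes. Given $u$ and $X$, the number $|v|$ is determined and is at most $N-|u|+n$. There are therefore $O(\lambda^NV_h)$ such words. For fixed $h$, the number of words with $N$ robots and fewer than $h$ holes is polynomial in $N$. Letting $N\to\infty$ gives $V_h=\Omega(1)$.
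\end{proof}

\section{Codes with a given transmission delay}
\label{sec:grids}

\subsection{Upper bound of $\mu_{m,n}(k,\Delta)$}

The \emph{level} of a configuration is the sum of the $x$-coordinates of its robots. A move changes the level by at most one, and a forward move increases it by one.

\begin{theorem}
\label{T:upper}
Let $P$ and $Q$ be initial words. Any path from the initial configuration $P$ to the terminal configuration $\rev Q$ has length at least
\[
k(m-k)+\lag(P)+\lag(Q),
\]
with equality if and only if all its moves are forward. Consequently $\mu_{m,n}(k,\Delta)\leq2I_n(k,\Delta/2)$.
\end{theorem}

\begin{proof}
The two levels are $\binom k2-\lag(P)$ and $k(m-1)-\binom k2+\lag(Q)$, and their difference is the stated number. If the delay is at most $k(m-k)+\Delta$, each codeword has $\lag(P)\leq\Delta/2$ or $\lag(Q)\leq\Delta/2$. At most $I_n(k,\Delta/2)$ codewords satisfy each condition.
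\end{proof}

\subsection{Three operations by forward moves}

To match Theorem~\ref{T:upper}, we use forward moves only. We work in a strip with $n$ rows that is infinite in both directions, and write $w\Rightarrow w'$ if forward moves transform the configuration $w$ into $w'$. Reflecting the strip and reversing time turns a forward move into a forward move. Thus $w\Rightarrow w'$ implies $\rev{w'}\Rightarrow\rev w$, which we call the \emph{mirror image} of the operation.

The first operation sends a wall through a word. To \emph{split} a letter $X$ means to replace it by two letters whose intersection is $X$.

\begin{lemma}
\label{L:wall}
If $uyv$ is connected and $y$ is nonempty, then $uFyv\Rightarrow uyFv$, where $u$ and $v$ stay in place. Every configuration on the way is $uy'v$, where $y'$ is obtained from $y$ by splitting one letter.
\end{lemma}

\begin{proof}
By induction it suffices to treat a single letter $y=X$. The robots of the wall in the rows outside $X$ move horizontally, one after another. Each configuration is $uX_1X_2v$ with $X_1\cap X_2=X$ and $X_1\cup X_2=F$. The word $X_1X_2$ is connected, since it has a robot in every row. In $uXv$, each vertex of $u$ is joined to $X$ through $u$, and each vertex of $v$ is joined to $X$ through $v$. These connections remain because $X\subseteq X_1$ and $X\subseteq X_2$.
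\end{proof}

Note that the pattern $y$ ends up one column to the \emph{left} of its former place, although every move is forward.

The second operation makes a wall out of robots with no lag. Let $\Gamma=\{0\}\{1\}\cdots\{n-1\}$. We call $\Gamma$ and $\rev\Gamma$ \emph{diagonals}.

\begin{lemma}
\label{L:fold}
If $\Gamma'$ is a diagonal and $\Gamma'v$ is connected, then $\Gamma'v\Rightarrow Fv$, where $v$ stays in place.
\end{lemma}

\begin{proof}
By the vertical symmetry, assume $\Gamma'=\Gamma$. For $j=1,\ldots,n-1$ in turn, the first two letters are $\{0,\ldots,j-1\}$ and $\{j\}$, and the $j$ robots of the first column move horizontally. The two columns together always occupy the rows $0,\ldots,j$, so they are connected. The rest of the swarm stays attached to the robot in row $j$.
\end{proof}

The third operation erases a letter. For $r=qn+t$ with $q\geq0$ and $1\leq t\leq n$, the \emph{cap} with $r$ robots is $K_r=\{0,\ldots,t-1\}F^q$. Thus $K_{r+n}=K_rF$. Let $g=n(n+1)$, so that $K_g=F^{n+1}$.

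\begin{lemma}
\label{L:cap}
If $r\geq g$, $X$ is a letter and $K_rXv$ is connected, then $K_rXv\Rightarrow K_{r+|X|}v$, where $v$ stays in place.
\end{lemma}

\begin{proof}
We show that $K_rXv\Rightarrow K_{r-1}X'v$ whenever $r>n^2$ and $X'$ is $X$ with one hole filled. Applying this $n-|X|$ times gives $K_{r-n+|X|}Fv=K_{r+|X|}v$.

The cap consists of a first column followed by $q\geq n$ walls. Hence there is a path $a_0,a_1,\ldots,a_{q+1}$, with one vertex in each column, from the top robot of the first column to the chosen hole. For $i=q,q-1,\ldots,0$, move the robot at $a_i$ to $a_{i+1}$. After this move the occupied set is $K_rX'v$ without $a_i$. The $q\geq2$ walls remain connected when one vertex is removed. Each robot in the first column or in $X'$ has two neighbors in the adjacent wall, and at least one of them is occupied. Each vertex of $v$ is still joined to $X$. Thus all the moves are legal, and the last configuration is $K_{r-1}X'v$.
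\end{proof}

We say that the cap \emph{absorbs} $X$. In the mirror image, a cap at the front \emph{writes} an arbitrary letter: $u\rev{K_{r+|X|}}\Rightarrow uX\rev{K_r}$ whenever $r\geq g$ and $uX\rev{K_r}$ is connected.

\subsection{Lower bound of $\mu_{m,n}(k,\Delta)$}
\label{sec:lower}

The swarm will hold a window of a long word, called the tape, between two caps. The rear cap absorbs letters, the front cap writes letters, and walls carry robots from the rear cap to the front cap. Each tape gives a route from the sender to the receiver. The routes are not disjoint, but we weight them so that no configuration carries much of the total weight.

Throughout this subsection, let $k\geq2n^2+5n$ and $m\geq3k$. We reserve $2g$ robots for the caps, which leaves $\kappa=k-2g\geq3n$ robots. The next lemma shows that this costs only a constant factor, even when the lag may not increase at all.

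\begin{lemma}
\label{L:reserve}
$I_n(\kappa,a)=\Omega(I_n(k,a))$ uniformly over $a\geq0$.
\end{lemma}

\begin{proof}
Write an initial word with $k$ robots as $w=uv$, where $u$ is the longest prefix with $|u|\leq\kappa-n$. Then $u$ is nonempty, $j=\kappa-|u|$ satisfies $n\leq j<2n$, and $|v|=j+2g$. We define an initial word $w'$ with $\kappa$ robots and $\lag(w')\leq\lag(w)$.

If $e(u)=0$, then $u$ has one robot in each column. It is connected, because consecutive columns of $w$ are joined by an edge. Let $w'$ be $u$ followed by $j$ copies of its last letter. Its lag is $0$.

If $e(u)\geq1$, let $w'=uF\{0\}^{j-n}$, which is connected by Lemma~\ref{L:words}. By~\eqref{E:concat} and $j(n-1)\leq2g$,
\[
\lag(w')\leq\lag(u)+j(n-1)+je(u)\leq\lag(u)+(j+2g)e(u)\leq\lag(w).
\]
In both cases $w$ and $w'$ differ only in suffixes with $O(1)$ robots. Hence each $w'$ arises from $O(1)$ words $w$.
\end{proof}

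Let $\mathcal P$ be the set of initial words with $\kappa$ robots and lag at most $\Delta/2$. The word $Z=(\Gamma\rev\Gamma)^{n+1}$ is a connected palindrome with $2g$ robots and surplus $0$, and it begins and ends in row $0$. For $P\in\mathcal P$, the word $ZP$ is therefore an initial word with $k$ robots and $\lag(ZP)=\lag(P)$.

Let $h^*=nm-k-4(n-1)g$. A \emph{tape} is a word
\[
T=PFUF\rev Q\qquad\text{with } P,Q\in\mathcal P,\quad U\text{ admissible},\quad h(T)=h^*.
\]
It is connected by Lemma~\ref{L:words}, and it determines $P$, $U$ and $Q$. Its \emph{weight} is $\lambda^{-|U|}$. For any $P$ and $Q$, the number of holes required of $U$ is
\[
h^*-h(P)-h(Q)\ \geq\ nm-k-2(n-1)k\ \geq\ (n+1)k.
\]
Hence $|U|>k$ in every tape, and by Lemma~\ref{L:count},
\begin{equation}
\label{E:total}
\text{the total weight of the tapes is }\Theta(|\mathcal P|^2).
\end{equation}

Fix a tape $T=X_1X_2\cdots X_N$, and let $\sigma_i=|X_1\cdots X_i|$ for $0\leq i\leq N$. Since $|T|=nN-h^*$, the number
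\begin{equation}
\label{E:J}
J=\frac{|T|-\kappa}{n}=N-m+4g-2(n+1)
\end{equation}
is a positive integer. For $0\leq j\leq J$, define
\begin{align*}
p_j&=\min\{i\mid\sigma_i\geq jn\},& r_j&=g+\sigma_{p_j}-jn,\\
q_j&=\max\{i\mid\sigma_i\leq\kappa+jn\},& r'_j&=g+\kappa+jn-\sigma_{q_j}.
\end{align*}
Then $g\leq r_j,r'_j<g+n$. Let
\[
C_j=K_{r_j}\,X_{p_j+1}\cdots X_{q_j}\,\rev{K_{r'_j}},
\]
placed so that $X_i$ is in column $2g-n-2+i-j$. It has $k$ robots, and it is connected by Lemma~\ref{L:words}. We have $C_0=F^{n+1}PF^{n+1}$, where $P$ begins in column $2g-n-1$. We also have $C_J=F^{n+1}\rev QF^{n+1}$, where, by~\eqref{E:J}, $\rev Q$ ends in column $m-1-(2g-n-1)$.

\medskip
\noindent{\bf Route of the tape $T$}
\begin{enumerate}
\item
\emph{Opening.} Start from the initial configuration $ZP$. For each of the $2(n+1)$ diagonals of $Z$, from left to right, turn it into a wall (Lemma~\ref{L:fold}) and move this wall until it immediately precedes $P$ (Lemma~\ref{L:wall}). Each of the first $n+1$ walls then goes on through $P$.
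\item
\emph{Round $j$}, for $j=0,\ldots,J-1$. Let $y_j=X_{p_{j+1}+1}\cdots X_{q_j}$.
\begin{enumerate}
\item The rear cap absorbs $X_{p_j+1},\ldots,X_{p_{j+1}}$ and becomes $K_{r_{j+1}+n}=K_{r_{j+1}}F$.
\item Its last wall passes through $y_j$ and joins the front cap, which becomes $\rev{K_{r'_j+n}}$.
\item The front cap writes $X_{q_j+1},\ldots,X_{q_{j+1}}$ and becomes $\rev{K_{r'_{j+1}}}$.
\end{enumerate}
\item
\emph{Closing.} Perform the mirror image of the opening for $Q$.
\end{enumerate}

\begin{lemma}
\label{L:route}
The route is a path of forward moves in $G_8(m,n)$ from the initial configuration $ZP$ to the terminal configuration $\rev QZ$.
\end{lemma}

\begin{proof}
For every suffix $Z'$ of $Z$ the word $Z'P$ is connected, and hence so is $Z'F^iPF^{i'}$ for all $i,i'\geq0$. This gives the hypotheses of Lemmas~\ref{L:wall} and~\ref{L:fold} in the opening. The pattern $P$ begins in column $2g$ and is shifted left $n+1$ times, so the opening ends in $C_0$.

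In round $j$ we have $|y_j|=\sigma_{q_j}-\sigma_{p_{j+1}}$, so that
\begin{equation}
\label{E:core}
0\leq\kappa-3n<|y_j|\leq\kappa.
\end{equation}
Each word that the three steps require to be connected is a factor of $T$ between two caps of at least $g$ robots. Hence Lemma~\ref{L:wall}, Lemma~\ref{L:cap} and the mirror image of the latter apply. The pattern $y_j$ is shifted left by one column, so the round leads from $C_j$ to $C_{j+1}$.

The configuration $C_J$ is the reflection, about the middle of the grid, of the last configuration of the opening for $Q$. Thus the closing leads to the terminal configuration $\rev QZ$. Finally, each robot starts and ends in the grid and moves only forward, so it never leaves the grid.
\end{proof}

\begin{lemma}
\label{L:load}
For every configuration $C$, the tapes whose routes visit $C$ have total weight $O(k|\mathcal P|)$.
\end{lemma}

\begin{proof}
Suppose that the route of $T$ visits $C$. Write $T=xyz$, where $y$ is the prefix $P$ if the visit is in the opening, the factor $y_j$ if it is in round $j$, and the suffix $\rev Q$ if it is in the closing. In all cases $\kappa-3n<|y|\leq\kappa$ by~\eqref{E:core}. Moreover $C=uy'v$, where $y'$ is either $y$ or $y$ with one letter split, and $|u|+|v|\leq k-|y|<2g+3n$.

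Let $\xi$ be the column in which $y'$ begins. We claim that $|h(x)-n\xi|=O(1)$. In the opening, $x$ is empty and $0\leq\xi\leq2g$. In round $j$, the number $h(x)=np_{j+1}-\sigma_{p_{j+1}}$ is within $2n$ of $n(p_{j+1}-j)$, and $\xi$ is within $O(1)$ of $p_{j+1}-j$. In the closing, $h(x)=n(p_J-J)$, and $\xi$ is within $O(1)$ of $p_J-J$. This proves the claim.

Given $C$, there are thus $O(1)$ choices for $u$ and $v$, then at most $k$ choices for $y$, and $O(1)$ choices for $h(x)$. It remains to show that, for fixed $y$ and $h$, the tapes $T=xyz$ with $h(x)=h$ have total weight $O(|\mathcal P|)$.

Since $|y|<|U|$, this occurrence of $y$ cannot meet both $P$ and $\rev Q$. Suppose first that it does not meet $\rev Q$, and write $T=xyz'\rev Q$. Once $Q$ is fixed, the admissible words $x$ and $z'$ have prescribed numbers of holes, namely $h$ and $h'=h^*-h-h(y)-h(Q)$. Also
\[
|U|=|x|+|y|+|z'|-\kappa-2n>|x|+|z'|-5n.
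\]
By Lemma~\ref{L:count}, these tapes have total weight at most $\lambda^{5n}V_hV_{h'}=O(1)$ for each $Q\in\mathcal P$. If $y$ does not meet $P$, we write $T=Px'yz$ and obtain the same bound for each $P\in\mathcal P$.
\end{proof}

\begin{theorem}
\label{T:lower}
For each $n\geq2$ there is $c_n>0$ such that, for all $k\geq2n^2+5n$, $m\geq3k$ and $\Delta\geq0$,
\[
\mu_{m,n}(k,\Delta)\geq c_nI_n(k,\Delta/2)/k.
\]
\end{theorem}

\begin{proof}
Consider the directed graph of forward moves on $G_8(m,n)$. Let $\mathcal S$ be the set of initial configurations $ZP$ and $\mathcal T$ the set of terminal configurations $\rev QZ$, where $P,Q\in\mathcal P$. A set of configurations that meets every path from $\mathcal S$ to $\mathcal T$ meets the route of every tape. By~\eqref{E:total} and Lemma~\ref{L:load}, its size is $\Omega(|\mathcal P|/k)$. Menger's theorem gives $\Omega(|\mathcal P|/k)$ disjoint paths from $\mathcal S$ to $\mathcal T$. They need not be routes, but all their moves are forward, so by Theorem~\ref{T:upper} their lengths are at most $k(m-k)+\Delta$. Observation~\ref{O:paths} and Lemma~\ref{L:reserve} complete the proof.
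\end{proof}

The factor $1/k$ cannot be removed in general. Every codeword visits each of the $k$ consecutive levels beginning with $\binom k2$, and a word has at most one placement in these levels. Hence $\mu_{m,n}(k,\Delta)\leq W_k/k$ for every $\Delta$. On the other hand, the words $FuF$ give $I_n(k,\Delta/2)\geq W_{k-2n}=\Omega(W_k)$ for $\Delta\geq k^2$.

\subsection{Grids with many rows}

The constant $c_n$ is of no use when $n$ grows quickly with $k$. We handle this case by rearranging a configuration in a narrow strip without increasing its lag.

\begin{lemma}
\label{L:narrow}
For every $\varepsilon>0$ there are $n_0$ and $k_0$ such that $I_n(k,a)\leq e^{\varepsilon k}I_{n_0}(k,a)$ for all $n\geq2$, $k\geq k_0$ and $a\geq0$.
\end{lemma}

\begin{proof}
Fix an integer $b\geq1$, and let $t=8b$, $n_0=4t$ and $k>t$. Given an initial configuration $w$, choose a spanning tree rooted at $(0,0)$, and delete $t$ non-root leaves one after another. Then repeatedly cut off the subtree of a deepest vertex whose subtree has at least $b$ vertices. A vertex has at most seven children, so this divides the remaining $k-t$ vertices into $r\leq k/b+1$ connected pieces of fewer than $t$ vertices each.

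The pieces form a rooted tree. List them in preorder as $B_1,\ldots,B_r$, and let $\ell_i$ be the number of columns of $B_i$. For $i\geq2$, the union of the pieces before $B_i$ is connected, contains $(0,0)$ and is adjacent to $B_i$. Hence the first column of $B_i$ is at most $L_i=\ell_1+\cdots+\ell_{i-1}$. This also holds for $i=1$ with $L_1=0$.

In each piece, call the lowest vertex of the first column its \emph{entry} and the lowest vertex of the last column its \emph{exit}. We build a configuration $w'$ starting with $(0,0),(1,1),\ldots,(t-1,t-1)$, whose last vertex serves as the first exit. For $i=1,\ldots,r$, translate $B_i$ so that its entry is at $(t+L_i,\rho)$, where $\rho$ is the row of the previous exit. Reflect it in row $\rho$ if necessary, so that its exit is not below row $\rho$ when $\rho\leq2t$, and not above row $\rho$ otherwise. All exits then lie in the rows $t-1,\ldots,3t$, and all robots lie in the rows $0,\ldots,4t-1$. Thus $w'$ is an initial configuration with $k$ robots on $n_0$ rows.

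Each of the $k-t$ robots in the pieces has been shifted right by at least $t$. The $x$-coordinates of the deleted robots had sum at most $(k-1)+\cdots+(k-t)=t(k-t)+\binom t2$, and those of the $t$ new robots have sum $\binom t2$. Hence $\lag(w')\leq\lag(w)$.

We can recover $w$ from $w'$ and the following data: the number $r$ (at most $k$ choices), the numbers $\ell_i$ and the reflections ($(2t)^r$), the ordered tree of pieces ($4^r$), the original offset of the entry of each piece from that of its parent ($(4t)^{2r}$), and the deleted vertices ($k^{2t}$). Each $w'$ therefore arises from at most $k^{2t+1}(128t^3)^{k/b+1}$ configurations. This is at most $e^{\varepsilon k}$ if first $b$ and then $k$ are large enough.
\end{proof}

\begin{corollary}
\label{C:wide}
As $k\to\infty$, we have $\ln\mu_{m,n}(k,\Delta)=\ln I_n(k,\Delta/2)+o(k)$ uniformly over $n\geq2$, $m\geq3k$ and $\Delta\geq0$.
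\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{T:upper}. Given $\varepsilon$, apply Theorem~\ref{T:lower} to each $n\leq n_0$. For $n>n_0$, use $\mu_{m,n}\geq\mu_{m,n_0}$ and Lemma~\ref{L:narrow}.
\end{proof}

\section{Rate as a function of the delay}
\label{sec:rate}

\subsection{Formula for $R_n$}

For $\theta\geq0$, let $W_j(\theta)$ be the sum of $\exp(-\theta e(u))$ over the admissible words $u$ with $j$ robots. The injection $(u,v)\mapsto uFv$ gives $e^{-\theta(n-1)}W_i(\theta)W_j(\theta)\leq W_{i+j+n}(\theta)$. By Fekete's lemma, we can define
\[
\varphi_n(\theta)=\lim_{j\to\infty}\frac{\ln W_j(\theta)}j,\qquad
\Phi_n(\beta)=\int_0^1\varphi_n(\beta t)\,dt,\qquad
R_n(\delta)=\inf_{\beta\geq0}\Bigl(\Phi_n(\beta)+\frac{\beta\delta}2\Bigr).
\]
The functions $\varphi_n$ and $\Phi_n$ are convex, nonincreasing, $1$-Lipschitz and nonnegative, and both equal $\ln\lambda_n$ at $0$. Since $\Phi_n(\beta)=\beta^{-1}\int_0^\beta\varphi_n$, the function $\Phi_n$ is differentiable for $\beta>0$. As an infimum of nondecreasing affine functions, $R_n$ is nondecreasing, concave and continuous on $[0,\infty)$. The right derivative of $\Phi_n$ at $0$ is half that of $\varphi_n$, and hence
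\begin{equation}
\label{E:threshold}
R_n(\delta)=\ln\lambda_n\quad\text{if and only if}\quad\delta\geq\delta_n^*:=-\varphi_n'(0+),
\end{equation}
where $\delta_n^*\leq1$.

Let $Y_k(s)$ be the sum of $\exp(-s\,\lag(w))$ over the initial words $w$ with $k$ robots.

\begin{lemma}
\label{L:free}
For fixed $n$ and $\beta\geq0$, we have $k^{-1}\ln Y_k(\beta/k)\to\Phi_n(\beta)$.
\end{lemma}

\begin{proof}
Fix an integer $B$. In this proof the constants depend on $n$ and $B$. Suppose that $w=v_0u_1v_1\cdots u_Bv_B$ has $k$ robots, where $|u_i|=k/B+O(1)$ and $|v_i|=O(1)$. By~\eqref{E:concat} and $0\leq\lag(u_i)\leq|u_i|^2$,
\[
\Bigl|\lag(w)-\sum_{i=1}^Bk(1-i/B)\,e(u_i)\Bigr|\leq k^2/B+O(k).
\]
Every initial word has such a factorization with admissible $u_i$ and empty $v_i$, and there are $O(1)$ possibilities for the sizes $|u_i|$. Conversely, any admissible words $u_1,\ldots,u_B$ with $\lfloor k/B\rfloor-2n$ robots each give an initial word $Fu_1F\cdots u_BF\{0\}\cdots\{0\}$ with $k$ robots, and different choices give different words. Hence the upper and lower limits of $k^{-1}\ln Y_k(\beta/k)$ are within $\beta/B$ of $B^{-1}\sum_{i=1}^B\varphi_n(\beta(1-i/B))$. Let $B\to\infty$.
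\end{proof}

\begin{theorem}
\label{T:rate}
For every $\delta\geq0$, as $k\to\infty$,
\[
\frac1k\ln\mu_{m,n}(k,\delta k^2)=R_n(\delta)+o(1)
\]
uniformly over $n\geq2$ and $m\geq3k$. Moreover, $R_n(0)=\ln\bigl(1+2\cos\frac\pi{n+1}\bigr)$.
\end{theorem}

\begin{proof}
We first fix $n$ and show that $f_k=k^{-1}\ln I_n(k,\delta k^2/2)$ tends to $R_n(\delta)$. For every $\beta\geq0$ we have $I_n(k,\delta k^2/2)\leq Y_k(\beta/k)e^{\beta\delta k/2}$. Hence $\limsup f_k\leq R_n(\delta)$.

Suppose that $\delta>0$. For $\beta>0$, choose an initial word $w$ with probability proportional to $\exp(-\beta\,\lag(w)/k)$, and let $L=\lag(w)/k^2$. For $|\zeta|<\beta$, Lemma~\ref{L:free} gives
\[
k^{-1}\ln\mathrm E[e^{-\zeta kL}]\to\Phi_n(\beta+\zeta)-\Phi_n(\beta).
\]
Markov's inequality with small $\zeta$ of each sign shows that $L$ tends to $a_\beta=-\Phi_n'(\beta)\geq0$ in probability. For any $\varepsilon>0$ and large $k$, the words with $|L-a_\beta|\leq\varepsilon$ thus contribute at least half of $Y_k(\beta/k)$, and each contributes at most $e^{-\beta k(a_\beta-\varepsilon)}$. Therefore
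\begin{equation}
\label{E:tilt}
\liminf f_k\geq\Phi_n(\beta)+\beta a_\beta\qquad\text{whenever }a_\beta<\delta/2.
\end{equation}
Take $0<\delta'<\delta$. The infimum that defines $R_n(\delta')$ is attained. If it is attained at some $\beta>0$, then $a_\beta=\delta'/2$, and the right-hand side of~\eqref{E:tilt} is $R_n(\delta')$. If it is attained at $0$, then $a_\beta\leq\delta'/2$ for all $\beta>0$, and the right-hand side tends to $\Phi_n(0)=R_n(\delta')$ as $\beta\to0$. Letting $\delta'\to\delta$ gives $\liminf f_k\geq R_n(\delta)$.

Next let $\delta=0$. The admissible words with surplus $0$ are the walks on the rows with steps $-1$, $0$ and $1$. Their transfer matrix is symmetric and irreducible, with largest eigenvalue $\rho=1+2\cos\frac\pi{n+1}$. Hence $f_k\to\ln\rho$, and so $\ln\rho\leq R_n(0)$. An admissible word with $i$ letters of size at least two consists of these letters and $i+1$ walks, and there are at most $n\rho^l$ walks with $l$ robots. Thus
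\[
W_j(\theta)\leq\sum_i\binom ji(2^ne^{-\theta})^in^{i+1}\rho^j=n\rho^j(1+n2^ne^{-\theta})^j.
\]
It follows that $R_n(0)=\lim_{\beta\to\infty}\Phi_n(\beta)=\lim_{\theta\to\infty}\varphi_n(\theta)\leq\ln\rho$.

Finally, take $\varepsilon$ and $n_0$ as in Lemma~\ref{L:narrow}. For $n\geq n_0$ and large $k$ we have $I_{n_0}\leq I_n\leq e^{\varepsilon k}I_{n_0}$, and hence
\begin{equation}
\label{E:uniform}
R_{n_0}(\delta)\leq R_n(\delta)\leq R_{n_0}(\delta)+\varepsilon\qquad\text{for all }\delta\geq0.
\end{equation}
The convergence of $f_k$ is therefore uniform in $n$, and Corollary~\ref{C:wide} completes the proof.
\end{proof}

\subsection{Optimal code size versus optimal delay}

Let $\mu_{m,n}(k,\infty)$ denote the maximum code size with no restriction on the delay.

\begin{corollary}
\label{C:gap}
There are absolute constants $\eta>0$ and $k_1$ such that, for all $k\geq k_1$, $n\geq2$ and $m\geq3k$,
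\[
\mu_{m,n}(k,\eta k^2)\leq e^{-\eta k}\mu_{m,n}(k,\infty).
\]
\end{corollary}

\begin{proof}
On two rows every word is connected, so $W_j=2W_{j-1}+W_{j-2}$ and $\lambda_2=1+\sqrt2$, while $R_2(0)=\ln2$.

On three rows, let a \emph{block} be a possibly empty run of $\{0\}$'s or of $\{2\}$'s, followed by one letter that contains $1$. Every concatenation of blocks is connected and determines its blocks. The generating function of the blocks, by number of robots, is $z(1+z)^3/(1-z)$, whose value at $z=1/3$ is $32/27>1$. Hence $\lambda_n\geq\lambda_3>3$ for $n\geq3$, while $R_n(0)<\ln3$.

By~\eqref{E:threshold} we have $R_n(1)=\ln\lambda_n$, so there is $\gamma>0$ with $R_n(1)-R_n(0)\geq\gamma$ for all $n$. By~\eqref{E:uniform} and the continuity of each $R_n$, there is $\eta\in(0,\gamma/3]$ with $R_n(\eta)\leq R_n(0)+\gamma/3$ for all $n$. Apply Theorem~\ref{T:rate} with $\delta=\eta$ and with $\delta=1$.
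\end{proof}

\section{8-grids with two rows}
\label{sec:two}

\subsection{Algorithm $ALG_0$ for the minimum delay}

Let $n=2$ and $k\geq4$. We identify the letters $\{0\}$ and $\{1\}$ with bits. To send $b_1\cdots b_{k-2}$, the sender forms the word $00b_1\cdots b_{k-2}$.

\medskip
\noindent{\bf Algorithm $ALG_0$}
\begin{enumerate}
\item
If there is no wall, the leftmost robot moves to the empty vertex of the next column.
\item
If the wall is followed by a bit $b$, its robot in row $1-b$ moves horizontally to the right. This turns $Fb$ into $bF$.
\item
If the wall is the last letter, let $b$ and $b'$ be the first two bits of the current word. The robot of the wall in row $1-b$ moves to row $b'$ of the next column. If that column is $m-1$, it moves to $u_R$ instead.
\end{enumerate}

\begin{theorem}
\label{T:zero}
If $m>k\geq4$, then $\mu_{m,2}(k,0)=2^{k-2}$, and $ALG_0$ attains this code size with delay $k(m-k)$.
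\end{theorem}

\begin{proof}
In $1+(k-2)+1=k$ steps, the swarm advances by one column and its word changes as follows:
\[
{*}{*}\,b_1\cdots b_{k-2}\ \Rightarrow\ Fb_1\cdots b_{k-2}\ \Rightarrow\ b_1\cdots b_{k-2}F\ \Rightarrow\ b_1b_2\,b_3\cdots b_{k-2}b_1b_2.
\]
Thus the last $k-2$ bits are rotated by two positions. The swarm first reaches $u_R$ in the last step of the $(m-k)$th cycle. Its first $k-2$ bits are then the message rotated by $2(m-k-1)$ positions, so different messages give different terminal configurations.

Conversely, by Theorem~\ref{T:upper}, a codeword with delay $k(m-k)$ starts with one robot in each of the columns $0,\ldots,k-1$ and uses only forward moves. The first robot to move is the leftmost one, since any other would leave an empty column inside the swarm. The next configuration is a wall in column $1$ followed by $k-2$ bits. There are $2^{k-2}$ such configurations, and no two codewords share one.
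\end{proof}

In particular, for $m>k\geq4$ the minimum delay is $k(m-k)$ for every $n\geq2$. Since $I_2(k,0)=2^{k-1}$, the upper bound in Theorem~\ref{T:upper} is tight within a constant factor in this case.

\subsection{Closed form of $R_2$}

Let $\mathrm{Li}_2(z)=\sum_{j\geq1}z^j/j^2$ be the dilogarithm, and define
\[
\omega(\theta)=1-\frac2{1+\sqrt{1+e^{-\theta}}},\qquad
\Lambda(z)=\mathrm{Li}_2(z)+\ln^2(1-z),\qquad
A=\Lambda(3-2\sqrt2)=0.2149\ldots.
\]

\begin{corollary}
\label{C:two}
For $\delta\geq0$,
\[
R_2(\delta)=\ln2+\inf_{\beta>0}\Bigl(\frac{\beta\delta}2+\frac{A-\Lambda(\omega(\beta))}\beta\Bigr).
\]
It equals $\ln(1+\sqrt2)$ if and only if $\delta\geq(2-\sqrt2)/4$.
\end{corollary}

\begin{proof}
From $W_j(\theta)=2W_{j-1}(\theta)+e^{-\theta}W_{j-2}(\theta)$ we obtain $\varphi_2(\theta)=\ln(1+\sqrt{1+e^{-\theta}})$. Hence $-\varphi_2'(0)=(2-\sqrt2)/4$, and~\eqref{E:threshold} gives the second claim.

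Let $\psi=\varphi_2-\ln2$, which is positive and decreasing. With $z=\omega(\theta)$, we have $\psi(\theta)=-\ln(1-z)$ and $e^{-\theta}=4z/(1-z)^2$. Thus
\[
\int_\beta^\infty\psi(\theta)\,d\theta=\int_0^{\omega(\beta)}-\ln(1-z)\Bigl(\frac1z+\frac2{1-z}\Bigr)dz=\Lambda(\omega(\beta)).
\]
Since $\omega(0)=3-2\sqrt2$, we have $\int_0^\infty\psi=A$, and the first claim follows.
\end{proof}

\subsection{Delay for additional bits}

The minimum delay allows about $k$ bits, and we now determine the cost of $t$ further bits. The lower bound holds for every $k$ and $t$, and even for the average delay. Let $H(S)$ be the entropy, in bits, of the source $S$ of symbols, and let
\[
c^*=\frac{(\ln2)^2}{2A}=1.117\ldots.
\]

\begin{theorem}
\label{T:sqrt}
Consider codes for a swarm of $k$ robots on $G_8(m,2)$.
\begin{enumerate}
\item If $m>k$, $t>0$ and $H(S)\geq k+1+t$, then the average delay of any code for $S$ is at least $k(m-k)+c^*t^2$.
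\item If $k\to\infty$, $m\geq3k$, $t/\log k\to\infty$ and $t=o(k)$, then there is a code of size at least $2^{k+1+t}$ whose delay is at most $k(m-k)+(c^*+o(1))t^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, we show that every $s>0$ satisfies
\begin{equation}
\label{E:Y}
\ln Y_k(s)\leq(k+1)\ln2+A/s.
\end{equation}
Let $y_j$ be the sum of $\exp(-s\,\lag(w))$ over all words with $j$ robots, so that $Y_k(s)\leq y_k$. Removing the first letter and using~\eqref{E:concat}, we obtain $y_j=2y_{j-1}+e^{-s(j-1)}y_{j-2}$ with $y_0=1$ and $y_1=2$. Let $r_j=y_j/y_{j-1}$ and $x_j=1+\sqrt{1+e^{-s(j-1)}}$. Both are at least $2$, and for $j\geq2$,
\[
r_j=2+e^{-s(j-1)}/r_{j-1},\qquad x_j=2+e^{-s(j-1)}/x_j.
\]
Hence $|r_j-x_j|\leq(|r_{j-1}-x_{j-1}|+x_{j-1}-x_j)/4$. Since $|r_1-x_1|=x_1-2=\sqrt2-1$, summing gives $\sum_{j\leq k}|r_j-x_j|\leq\frac53(\sqrt2-1)<0.7$. Therefore
\[
\ln y_k\leq\sum_{j=1}^k\ln x_j+0.35\leq k\ln2+\psi(0)+A/s+0.35.
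\]
As $\psi(0)<0.19$, this proves~\eqref{E:Y}.

Let $P$ and $\rev Q$ be the initial and terminal words of a random symbol. Each of them determines the symbol. Shannon's lemma~\cite{CT06} states that $-\sum p_i\ln p_i\leq-\sum p_i\ln q_i$ for a distribution $(p_i)$ and positive numbers $q_i$ with sum at most one. It gives $H(S)\ln2\leq\ln Y_k(s)+s\,\mathrm E[\lag(P)]$, and likewise for $Q$. If the average delay is $k(m-k)+\Delta$, then Theorem~\ref{T:upper} and~\eqref{E:Y} yield $t\ln2\leq A/s+s\Delta/2$. The choice $s=2A/(t\ln2)$ gives $\Delta\geq c^*t^2$.

For the second claim, fix $0<\varepsilon<1/2$, and choose $\beta_0$ with $\int_0^{\beta_0}\psi\geq(1-\varepsilon)^2A$. The expression $\beta\delta/2+\beta^{-1}\int_0^\beta\psi$ is at least $(1-\varepsilon)\sqrt{2A\delta}$ for $\beta\geq\beta_0$, and at least $\psi(\beta_0)$ for $\beta\leq\beta_0$. We can thus fix a small $\delta>0$ such that
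\[
R_2(\delta)-\ln2\geq(1-\varepsilon)\sqrt{2A\delta}.
\]
Let $\Delta=c^*t^2/(1-2\varepsilon)^2$ and $j=\lfloor\sqrt{\Delta/\delta}\rfloor$. Then $j\to\infty$, and $j<k$ for large $k$. Prefixing $k-j$ bits, the first of which is $0$, to an initial word with $j$ robots does not change its lag. Hence $I_2(k,\Delta/2)\geq2^{k-j-1}I_2(j,\delta j^2/2)$. The proof of Theorem~\ref{T:rate} shows that $\ln I_2(j,\delta j^2/2)=(R_2(\delta)+o(1))j$, and so
\[
\log_2I_2(k,\Delta/2)\geq k+\Bigl(\frac{1-\varepsilon}{1-2\varepsilon}-o(1)\Bigr)t.
\]
Theorem~\ref{T:lower} loses only $O(\log k)=o(t)$ bits. Thus $\mu_{m,2}(k,\Delta)\geq2^{k+1+t}$ for large $k$. Since $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We determined the trade-off between code size and transmission delay for large swarms on 8-grids with $m\geq3k$. Up to a factor $O(k)$ for a fixed number of rows, the code size is limited only by the supply of shapes with small lag at the two ends of the channel. The additional steps are best divided equally between the sender and the receiver, and no step has to be wasted in between.

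Several questions remain. First, our lower bound of the delay holds for all $m>k$, but the general construction needs room for the middle part of the tape. We have not proved that the rate $R_n$ is attainable when $k<m<3k$. Second, on two rows the ratio $I_2(k,\Delta/2)/\mu_{m,2}(k,\Delta)$ is $2$ at $\Delta=0$ and $\Theta(k)$ for $\Delta\geq k^2$, and we do not know its order in between. Third, it would be useful to attain the whole curve by algorithms as simple as $ALG_0$. Finally, if many robots may move in one step, the largest displacement of a robot matters as well as the total displacement, and the trade-off in that model is open.

\end{document}
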